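# Optimizing the convergence of lifted Markov chains: exact stationarity in optimal time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast a nonreversible lift of a given Markov chain can converge. We first show that a Diaconis–Holmes–Neal sampler with suitable site-dependent parameters is exactly stationary after $2n-1$ steps, for every log-concave target on $n$ points. We then prove that exact convergence is a general phenomenon and costs only a constant factor in time. If a reversible chain can hold at some state, and some lift of it has mixing time $t$, then it has a lift of polynomial size that is exactly stationary after $O(t)$ steps from every initial state. The same holds for nonreversible chains, with mixing measured in separation. The holding assumption is necessary, the time is optimal up to an absolute constant, and polynomial size is in general unavoidable.

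*MSC:* 60J10; 60J22; 15B51; 60G10

*Keywords:* Diaconis–Holmes–Neal sampler; Markov chain optimization; Lifting; Finite convergence time; Multicommodity flow

## 1. Introduction

A Markov chain sampler ordinarily approaches its target without reaching it, and each further digit of accuracy takes more steps. The eventual rate is given by the reduced spectral radius $\rho^R$, the largest modulus of an eigenvalue other than 1. For reversible chains on a given graph, minimizing $\rho^R$ is a convex problem [4]. For nonreversible chains the optimum is much less well understood.

One way to obtain a fast nonreversible chain is to split the states of a given one. Let $P$ be an irreducible transition matrix on a set $\mathcal X$ of $n\ge2$ states, with stationary distribution $\pi$ and flow $Q(x,y)=\pi(x)P(x,y)$. A *lift* of $P$ is a finite irreducible chain $K$, with stationary distribution $\mu$, together with a map $\phi$ from its states to $\mathcal X$ such that

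$$\sum_{\phi(u)=x,\ \phi(v)=y}\mu(u)K(u,v)=Q(x,y)\qquad(x,y\in\mathcal X).\tag{1.1}$$

Diaconis, Holmes and Neal [9] lifted the nearest neighbor walk on a path and reduced its mixing time from order $n^2$ to order $n$. Chen, Lovász and Pak [7] characterized the best mixing time of a lift, up to a constant factor, by a multicommodity flow problem, and Jung, Shah and Shin [14] reduced the size of their construction. These results measure mixing by the mean length of a stopping rule or at a fixed accuracy. The bounds that they give at accuracy $\varepsilon$ carry a factor $\log(1/\varepsilon)$.

The asymptotic rate was taken up by Gade and Overton [10]. They showed that the best constant reversal probability in the sampler of [9] gives

$$\rho^R=\sqrt{\frac{1-\sin(\pi/n)}{1+\sin(\pi/n)}}=1-\frac{\pi}{n}+O(n^{-2}),\tag{1.2}$$

and gave evidence that site-dependent reversal probabilities do not improve on this, at least locally. At their optimum two pairs of eigenvalues coalesce. This suggests asking how far coalescence can be pushed when the whole lift may be chosen, and whether a better asymptotic rate must be paid for by a longer transient.

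The extreme case is that all the nontrivial eigenvalues coalesce at 0. Call a chain *$T$-exact* if all rows of $K^T$ are equal, and *exact* if this holds for some $T$; see [5]. From any start, the states of such a chain at times $T,2T,\dots$ are independent samples from its stationary distribution. Our main result, Theorem 1 with Corollary 1, implies that for every reversible $P$ with a positive diagonal entry,

$$\min_K t_{\rm mix}(K)\ \le\ \min\{T:\ P\text{ has a }T\text{-exact lift}\}\ \le\ C\min_K t_{\rm mix}(K).\tag{1.3}$$

Here $K$ ranges over all lifts of $P$, $t_{\rm mix}$ is the time to total variation distance $1/4$, and $C$ is an absolute constant. The factor $\log(1/\varepsilon)$ can therefore be removed altogether. The exact lift has at most $q^{-C}$ states, where $q$ is the smallest positive entry of $Q$. For the lazy walk on a graph, this is polynomial in $n$.

Exact convergence at a fixed time has been obtained before by relaxing the model. One can let the transition matrix depend on time [11,15]. One can also use a reducible lift that contains a clock and start the clock at zero [3]. In (1.3) the lift is time-homogeneous and irreducible, and its initial state is arbitrary.

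The closest work in method is that of Holroyd and Liggett [12]. Using [13], they build finitely dependent processes in shifts of finite type by passing from a coloring to evenly spaced markers and then filling the gaps. We follow the same plan. Their colorings, however, are not functions of finite Markov chains, and by a theorem of Schramm [12, Proposition 3] no finitely dependent coloring is. We need a finite chain of controlled size, a prescribed flow, and a dependence range of optimal order.

We proceed in three stages. Section 2 treats the path explicitly, with two copies of each state. Section 3 constructs small exact chains that tick at nearly regular intervals. Section 4 uses these to prove the main theorem. As in [7], the general construction uses global knowledge of $P$, and its constants are large. It determines what lifting can achieve and is not proposed as a practical algorithm.

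## 2. The two-copy optimization problem

Let $\pi$ be a positive distribution on $\{1,\dots,n\}$ whose partial sums $\Pi_j=\pi(1)+\dots+\pi(j)$ are log-concave. Equivalently, $\Pi_j/\pi(j)$ is nondecreasing. This holds if $\pi$ is nonincreasing. It also holds if $\pi$ is log-concave, since then each ratio $\pi(j-i)/\pi(j)$ is nondecreasing in $j$.

Split site $j$ into the states $2j-1=(-,j)$ and $2j=(+,j)$. Give these states positive weights $w_k$, with partial sums $W_k$ and $W_0=0$, such that

$$W_{2j}=\Pi_j,\qquad r_k:=w_k/W_k\ \text{ is nonincreasing}.$$

One choice is $W_{2j-1}=\sqrt{\Pi_{j-1}\Pi_j}$ for $j\ge2$ and $W_1=W_2^2/W_3$. For uniform $\pi$ we may simply take $w_k=1/(2n)$.

Let $B_k$ be the transition matrix that moves $k$ to $k+1$ with probability $r_{k+1}/r_k$, moves $k+1$ to $k$ with probability $1-r_{k+1}$, and otherwise holds. Under $w$ both moves have flow $W_kr_{k+1}$, so $B_k$ preserves $w$. Put

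$$K=(B_2B_4\cdots B_{2n-2})(B_1B_3\cdots B_{2n-1}).\tag{2.1}$$

The two factors are the two stages of a Diaconis–Holmes–Neal step. The first attempts a move to the next site with a change of sign, and the second attempts a change of sign alone.

For a distribution $\sigma$ on the $2n$ states, let $a_k=\sigma(\{1,\dots,k\})/W_k$.

**Lemma 1.** *Applying $B_k$ to $\sigma$ changes only $a_k$. Its new value is*

$$a_{k+1}-\frac{r_{k+1}W_{k-1}}{w_k}\,(a_k-a_{k-1}),$$

*where the last term is absent for $k=1$.*

**Proof.** Only the mass of $\{1,\dots,k\}$ changes among the initial segments. With $u_k=\sigma(k)/w_k$, the increment of $a_k$ is $r_{k+1}(u_{k+1}-u_k)$. Now substitute $u_{k+1}=a_k+(a_{k+1}-a_k)/r_{k+1}$ and $u_k=a_k+(W_{k-1}/w_k)(a_k-a_{k-1})$. □

**Proposition 1.** *The chain (2.1) is $(2n-1)$-exact, and its stationary distribution projects to $\pi$. In particular, $\rho^R(K)=0$.*

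**Proof.** Number the stages $s=1,2,\dots$, so that stage $s$ applies the $B_k$ with $k+s$ odd. By Lemma 1 and induction on $k$, we have $a_k=a_{k+1}$ after every stage $s\ge k+1$ that applies $B_k$. Since $a_{2n}=1$ always, induction on $i$ gives $a_{2n-1-i}=1$ from stage $2n+i$ onwards. After $4n-2$ stages every $a_k$ equals 1, so the distribution is $w$. □

For uniform weights, $B_k$ exchanges $k$ and $k+1$ with probability $k/(k+1)$. These probabilities occur in the perfect shuffles of Angel and Holroyd [2], and they are a discrete form of the damping $1/x$ of Castro and Cox [6]. In the family of [10], every even-numbered exchange is made with probability one. Releasing that constraint takes the rate from (1.2) to zero.

It also changes the flow: in the uniform case, (2.1) carries flow $\frac{2j}{2j+1}\cdot\frac1{2n}$ from $j$ to $j+1$, in place of $\frac1{2n}$. From now on the chain $P$ is arbitrary and its flow must be matched exactly.

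## 3. The synchronization problem

An exact lift should travel, at regular intervals, to a freshly chosen destination. A periodic counter cannot time these journeys, because it never forgets its phase. In this section we construct a substitute that does.

Throughout, $C$ denotes an absolute constant that may change from one occurrence to the next. Time intervals consist of integers, and the *size* of a chain is its number of states.

### 3.1. Extending an exact chain

Let $\delta(A)$ be the largest total variation distance between two rows of a stochastic matrix $A$. If $\delta(K^T)<1$, then $K$ has a unique stationary distribution. Restricting $K$ to the support of that distribution gives an irreducible chain and does not increase $\delta(K^T)$. We may therefore allow transient states until the end. Unless we say otherwise, probabilities refer to the two-sided stationary process.

Given a chain $(U_t)$ and a stochastic matrix $H_u$ for each of its states, form the *extension* $(U_t,Y_t)$: first make a step of $U$, and then draw $Y_t$ from $H_{U_t}(Y_{t-1},\cdot)$.

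**Lemma 2.** *Suppose that $U$ is $T$-exact and that $H_{U_1}\cdots H_{U_S}$ has equal rows with probability at least $1-\eta$. Then the transition matrix $K$ of the extension satisfies $\delta(K^{T+S})\le\eta$.*

**Proof.** From any start, $(U_{T+1},\dots,U_{T+S})$ has its stationary law. When the corresponding product has equal rows, the conditional law of $Y_{T+S}$ depends on this sequence alone. Hence all rows of $K^{T+S}$ dominate one measure of mass at least $1-\eta$. □

The words *signal*, *update* and *tick* will each mean a time at which a chain lies in a designated set of states. We use two special cases of Lemma 2 repeatedly.

* **Counter with cap $R$.** Put $A_t=0$ at a signal and $A_t=\min(A_{t-1}+1,R)$ otherwise. The extension is $(T+R)$-exact, and $A_t=R$ precisely when $(t-R,t]$ contains no signal.
* **Time change.** Suppose that, almost surely, every $L$ consecutive times contain an update. Let an $S$-exact chain make one step at each update and hold otherwise. The extension is $(T+LS)$-exact, and its stationary distribution is the product of the two stationary distributions. Thus, given $U$ on an interval, the values at the successive updates in that interval form a stationary copy of the second chain.

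### 3.2. Construction of a colored chain

We need an exact chain that almost always changes color at each step, using a fixed number of colors. It cannot always do so, because an exact transition matrix has trace 1. The next lemma shows that this trace is the only obstruction. Set $\kappa=16\cdot337$.

**Lemma 3.** *Let $M$ be an odd positive integer and let $N=337M^2$. There are a doubly stochastic 2-exact matrix $G$ of order $N$ and a coloring of its states by $\{1,\dots,\kappa\}$ such that $G(u,u)=1/N$ for all $u$, and $G(u,v)=0$ whenever $u\ne v$ have the same color.*

**Proof.** We combine two families of matrices.

*Square-zero matrices.* Let $\mathcal S=\{s\in\mathbb Z_M^3: s_1+s_2+s_3=0\}$. For $d\in\mathbb Z_M$, let $\psi(d)\in\{-1,0,1\}$ be the sign of its representative in $(-M/2,M/2)$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, put

$$V_i(s,s')=\psi(s_j-s_j')\,\psi(s_k-s_k').$$

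Define the *box* of $s$ to be $(\lfloor4s_1/M\rfloor,\lfloor4s_2/M\rfloor)$, using representatives in $[0,M)$. There are at most 16 boxes.

If $s$ and $s'$ lie in the same box, their first two coordinate differences have representatives of modulus less than $M/4$. The three representatives in $(-M/2,M/2)$ then sum to zero as integers. For three real numbers with sum zero, not all zero, the pairwise products of their signs sum to $-1$. Consequently,

$$(V_1+V_2+V_3)(s,s')=\begin{cases}-1,& s\ne s'\text{ in the same box},\\ 0,&s=s'.\end{cases}\tag{3.1}$$

The pairwise products of any three numbers in $\{-1,0,1\}$ sum to at least $-1$, so every entry of $V_1+V_2+V_3$ is at least $-1$.

Let $\Sigma_i$ be the permutation matrix of the involution of $\mathcal S$ that negates $s_j$ and fixes $s_k$. Since $\psi$ is odd, $\Sigma_iV_i=-V_i\Sigma_i$. Hence the two matrices $\frac12(I\pm\Sigma_i)V_i$ have square zero. They sum to $V_i$, and the moduli of their corresponding entries sum to at most 1. Listing these six matrices as $Z_1,\dots,Z_6$, we have

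$$Z_l^2=0,\qquad\sum_lZ_l=V_1+V_2+V_3,\qquad\sum_l|Z_l(s,s')|\le3.\tag{3.2}$$

*Mutually annihilating matrices.* The number $337=6\cdot56+1$ is prime. Let $\Gamma_1,\dots,\Gamma_6$ be the cosets of the subgroup of order 56 in $\mathbb Z_{337}^{\times}$. For $a,a'\in\mathbb Z_{337}$ put

$$E_l(a,a')=e_l(a-a'),\qquad e_l(d)=\frac1{56}\sum_{r\in\Gamma_l}e^{2\pi\mathrm i\,rd/337}.$$

The subgroup contains $-1$, so $E_l$ is real. Its diagonal entries are 1. By orthogonality of characters, its row and column sums vanish, and $E_lE_{l'}=0$ for $l\ne l'$. The function $e_l$ is constant on each coset, and $\sum_d|e_l(d)|^2=337/56$ by Parseval's identity. Therefore

$$|E_l(a,a')|\le\sqrt{337}/56<1/3\qquad(a\ne a').\tag{3.3}$$

*The chain.* On $\mathbb Z_{337}\times\mathcal S$, let $\Delta=\sum_lE_l\otimes Z_l$ and $G(u,v)=(1+\Delta(u,v))/N$. The diagonal blocks of $\Delta$ equal $V_1+V_2+V_3$. Its other entries have modulus at most 1, by (3.2) and (3.3). Thus $G\ge0$. Since $\Delta$ has zero row and column sums and $\Delta^2=0$, the matrix $G$ is doubly stochastic and every entry of $G^2$ is $1/N$. Color $(a,s)$ by the pair consisting of $a$ and the box of $s$. The remaining assertions follow from (3.1). □

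The use of sums of square-zero matrices was suggested by the corresponding decomposition of Hilbert space operators [16]. What matters here is that the entries are bounded independently of $M$.

### 3.3. Doubling the period of a clock

An *$(m,\varepsilon)$-clock* is an exact chain with ticks such that:

* **(C1)** almost surely, any two ticks are at least $m$ apart;
* **(C2)** with probability at least $1-\varepsilon$, each of the $m$ intervals $(t,t+2m]$, $0\le t<m$, contains a tick.

We pass from $m$ to $2m$ by keeping the local maxima of a coloring of the ticks and then subdividing the gaps. This is a familiar device in distributed computing; compare [8]. We treat the subdivision first.

**Lemma 4.** *Let $R$ be a positive multiple of $m$. Suppose that a $T$-exact chain has signals for which the following holds with probability at least $1-\varepsilon$: within $(-R,3m]$, any two signals are at least $m$ apart and every $R$ consecutive times contain a signal. Then attaching a counter with cap $R$ gives a $(T+R)$-exact $(m,\varepsilon)$-clock.*

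**Proof.** Declare $t$ a tick if $A_t<R$ and $A_t\equiv-1\pmod m$. Let $s<t$ be ticks. If $(s,t]$ contains no signal, then $t-s=A_t-A_s$ is a multiple of $m$. Otherwise its last signal $p$ satisfies $t-p=A_t\ge m-1$, and again $t-s\ge m$. This proves (C1).

On the event in the hypothesis, $A_s<R$ for $0\le s\le3m$. Fix $0\le t<m$. If $(t,t+m]$ contains no signal, the counter takes $m$ consecutive values there, and one of them gives a tick. If it contains a signal $p$, then $p+m-1\in(t,t+2m]$ is a tick. This proves (C2). □

**Lemma 5.** *There are absolute integer constants $b,b'$ with the following property. Given a $T$-exact $(m,\varepsilon)$-clock with $0<\varepsilon\le1$, one can construct*

1. *a $(T+bm)$-exact $(2m,b\varepsilon)$-clock;*
2. *if $T\le2bm$, a $b'm$-exact $(2m,b'\varepsilon^2)$-clock.*

*In each case the size is multiplied by at most $(2m/\varepsilon)^C$.*

**Proof.** Let $\Lambda\ge2$ be an integer. Let $\eta\in(0,1]$ bound the probability that one of the intervals $(t,t+\Lambda m]$, $0\le t<m$, contains no tick.

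Attach to the ticks a counter with cap $\Lambda m$, and call $t$ an update if this counter equals 0 or $\Lambda m$. Every $\Lambda m$ consecutive times contain an update.

Take $G$ from Lemma 3 with $1/\eta\le N\le337/\eta$. The chain that records three successive states of $G$ has size $N^3$ and is 4-exact. Run it at the updates. Call an update a signal if the colors $c_1,c_2,c_3$ of the new triple satisfy $c_1<c_2>c_3$. Two successive updates cannot both be signals.

Put $R=2\kappa\Lambda m$ and $\mathcal I=(-R,6m]$. The length of $\mathcal I$ is $am$, where $a=2\kappa\Lambda+6$. Consider the event that every update in $\mathcal I$ is a tick, and that $c_1\ne c_2$ and $c_2\ne c_3$ at every tick in $\mathcal I$. The first condition fails with probability at most $a\eta$. Since $\mathcal I$ contains at most $a$ ticks, the second fails with probability at most $2a/N\le2a\eta$.

On this event, signals in $\mathcal I$ are at least $2m$ apart. Also, every $R$ consecutive times in $\mathcal I$ contain $2\kappa$ successive updates, and one of these is a signal. Indeed, a color sequence with distinct neighbors and no interior local maximum first decreases and then increases, so it has at most $2\kappa-1$ terms.

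Lemma 4 now gives a $(2m,3a\eta)$-clock. The three extensions add $\Lambda m+4\Lambda m+R\le3am$ to $T$, and multiply the size by $(\Lambda m+1)N^3(R+1)$.

For part 1, take $\Lambda=2$, $\eta=\varepsilon$ and $b=12\kappa+18$.

For part 2, take $\Lambda=2b+5$. Each interval $(t,t+\Lambda m]$ with $0\le t<m$ contains both $(m,3m]$ and $((2b+3)m,(2b+5)m]$. These are separated by more than $T$, so the ticks in them are independent. We may therefore take $\eta=\varepsilon^2$ and $b'=2b+3a$. □

**Lemma 6.** *For every power of two $m$ and every $0<\varepsilon\le1$, there is a $2bm$-exact $(m,\varepsilon)$-clock of size at most $e^{C\ln^2(2m)}\varepsilon^{-C}$.*

**Proof.** Fix $d\ge1$ with $2^db\ge b'$, and let $B=b'b^{d-1}$. A *round* consists of one application of Lemma 5(2) followed by $d-1$ applications of Lemma 5(1). It turns a $2bk$-exact $(k,\eta)$-clock, with $B\eta^2\le1$, into a $(2^dk,B\eta^2)$-clock. The new clock is exact after $b'k+2^dbk\le2b\cdot2^dk$ steps, so rounds can be repeated.

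Write $m=2^{dr+j}$ with $0\le j<d$, and set $\varepsilon_i=B^{-1}\varepsilon^{2^{i-r}}$ for $0\le i\le r$. Then $B\varepsilon_i^2=\varepsilon_{i+1}$ and $\varepsilon_r\le\varepsilon$.

The one-state chain that always ticks is a 1-exact $(1,b^{-j}\varepsilon_0)$-clock. Applying Lemma 5(1) $j$ times gives a $2^jb$-exact $(2^j,\varepsilon_0)$-clock, and $r$ rounds then give the required clock. Its size is at most

$$\prod_{i=0}^r(2m/\varepsilon_i)^C\le(2Bm)^{C(r+1)}\varepsilon^{-2C}.$$

Since $r\le\log_2m$, the lemma follows. □

### 3.4. Reduction to polynomial size

To remove the factor $e^{C\ln^2(2m)}$, we use Lemma 6 only at a logarithmic scale and slow the resulting clock by a single time change.

**Proposition 2.** *For every power of two $m$ and every $0<\varepsilon\le1$, there is a $Cm$-exact $(m,\varepsilon)$-clock of size at most $(2m/\varepsilon)^C$.*

**Proof.** Let $k$ be the least power of two with $k\ge5\ln(1120m^2/\varepsilon)$. Then $e^{C\ln^2(2k)}$ is bounded by a fixed power of $2m/\varepsilon$. If $m\le k$, Lemma 6 suffices. Otherwise put $g=16m/k$, an integer that is at least 32.

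Let $\xi_t$ be independent variables in $\{4,\dots,g\}$ with $\mathbb P(\xi_t\ge d)=4/d$, and let

$$D_t=\max(D_{t-1}-1,\ \xi_t)\in\{4,\dots,g\}.$$

The value $D_t$ does not depend on $D_0$ once $t\ge g-4$, so the chain $(D_{t-1},D_t)$ is $g$-exact. Call $t$ an update if $D_t\ge D_{t-1}$, and let $\chi_t$ be the indicator of this event. Every $g$ consecutive times contain an update.

We next show that updates are seldom crowded. With $f(d)=1/(d-1)$, a telescoping sum gives

$$\mathbb E\big[(3/2)^{\chi_t}f(D_t)\mid D_{t-1}=d\big]=\frac{d-4}{d(d-2)}+\frac3{d(d-1)}+\frac3{g(g-1)}\le\Big(1+\frac3g\Big)f(d).$$

The inequality uses $(d-4)/(d-2)\le(d-3)/(d-1)$. Iterating and using $1/g\le f\le1$, we obtain

$$\mathbb P(\chi_1+\dots+\chi_m\ge k)\le g\,e^{3m/g}(2/3)^k\le g\,e^{-k/5}\le\frac{\varepsilon}{70m}.\tag{3.4}$$

Run a $(k,\varepsilon/(70m))$-clock from Lemma 6 at the updates, and call an update a signal if this clock ticks there. Put $R=2kg=32m$.

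If a signal at time $s$ is followed by another less than $m$ later, then $[s,s+m)$ contains at least $k$ updates. The probability of this is bounded by (3.4). Any given $R$ consecutive times contain $2k$ successive updates, so they contain no signal with probability at most $\varepsilon/(70m)$. A union bound over the $35m$ starting times in $(-R,3m]$ verifies the hypothesis of Lemma 4.

The resulting clock is exact after $g+2bkg+R\le Cm$ steps. Its size is at most $g^2(R+1)e^{C\ln^2(2k)}(70m/\varepsilon)^C$, which is bounded by a fixed power of $2m/\varepsilon$. □

## 4. The general optimization problem

Let $P$ be irreducible and aperiodic. Periodic chains can be set aside, since all their lifts are periodic. An *arc* is a pair $(x,y)$ with $Q(x,y)>0$. The *load* of a random path along arcs is the matrix of expected numbers of traversals of the arcs. Inequalities between matrices are entrywise.

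A *route* of length $h\ge1$ is a random path $(\gamma_0,\dots,\gamma_h)$ along arcs whose endpoints are independent, each with law $\pi$. Define the *routing time*

$$\theta=\theta(P)=\min\{t\in\mathbb N:\ \text{some route has length at most }t\text{ and load at most }tQ\}.$$

This is a fixed-length version of the multicommodity flow parameter of [7]. By Wielandt's theorem [17], $P^{n^2}$ has positive entries, so a route of length $n^2$ exists. Since $2\le n\le1/q$,

$$\theta\le\lceil n^2/q\rceil\le q^{-4}.\tag{4.1}$$

### 4.1. Comparing the routing time with mixing times

Let $t_{\rm sep}(K)$ be the least $t\ge1$ such that $K^t(u,v)\ge\mu(v)/2$ for all $u,v$. Call $P$ *lazy* if $P(x,x)\ge1/2$ for all $x$.

**Lemma 7.** *Let $K$ be a lift of $P$.*

1. *If $K$ is $T$-exact, then $\theta\le T$. In general, $\theta\le2t_{\rm sep}(K)$.*
2. *If $P$ is reversible, then $\theta\le8t_{\rm mix}(K)$.*
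3. *Let $P$ be reversible and lazy, and let $t$ be a positive integer. Suppose that from every state of $K$ there is a randomized stopping time of mean at most $t$ at which the state has law $\mu$. Then $\theta\le20t$.*

**Proof.** We use the following reweighting. Suppose that a random path and an event $\mathcal E$ satisfy $\mathbb P(\mathcal E,\text{ endpoints }x,y)\ge c\,\pi(x)\pi(y)$ for all $x,y$. Draw endpoints from $\pi\otimes\pi$, and then draw the path conditionally on these endpoints and on $\mathcal E$. The new load is at most $1/c$ times the old one.

For part 1, project $t$ stationary steps of $K$. By (1.1), the load is $tQ$. Reweight with $c=1$ or $c=1/2$, respectively.

For part 2, let $t=t_{\rm mix}(K)$. Follow $t$ stationary steps of $K$ by $t$ steps of its time reversal. Since $Q$ is symmetric, the projected load is $2tQ$. The endpoints are $u,v$ with probability

$$\mu(u)\mu(v)\sum_z\frac{K^t(u,z)K^t(v,z)}{\mu(z)}\ \ge\ \mu(u)\mu(v)\Big(\sum_z\min\{K^t(u,z),K^t(v,z)\}\Big)^2\ \ge\ \frac{\mu(u)\mu(v)}4,$$

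by the Cauchy–Schwarz inequality. Reweight with $c=1/4$.

For part 3, start $K$ from $\mu$ and let $\beta$ be the projection of the stopped path. Its endpoints are independent with law $\pi$. The initial and final laws agree, so the expected occupation measure before stopping is $K$-invariant and hence a multiple of $\mu$. Thus $\beta$ has load at most $tQ$. Given its starting point, it has length at most $4t$ with probability at least $3/4$.

Take two copies of $\beta$, conditionally independent given a common final point, and follow the first by the reversal of the second. The load is at most $2tQ$. The starting point of each copy is independent of the whole other copy. So the new endpoints have law $\pi\otimes\pi$, and given them the length is at most $8t$ with probability at least $1/2$. Reweighting gives a path of length at most $8t$ and load at most $4tQ$. Pad it to length $8t$ by holding at its starting point. This adds at most $8t\pi(x)\le16tQ(x,x)$ to the load of $(x,x)$. □

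### 4.2. Construction of the lift

Fix a route $\gamma$ of length $h\le\theta$ and load at most $\theta Q$. For $z\in\mathcal X$ and $1\le i\le h$, define the *steering matrix*

$$M_{z,i}(x,y)=\mathbb P(\gamma_i=y\mid\gamma_{i-1}=x,\ \gamma_h=z),$$

using the row $P(x,\cdot)$ when the condition has probability zero. These matrices move only along arcs.

Given $\gamma_h=z$, the law of $\gamma_0$ is $\pi$. By induction on $i$, if we start from $\pi$ and apply $M_{z,1},\dots,M_{z,h}$, the $i$th step has the law of $(\gamma_{i-1},\gamma_i)$ given $\gamma_h=z$. Two facts follow.

* **(S1)** From every starting state, these $h$ steps end at $z$.
* **(S2)** If the starting state and the destination $z$ are independent, with laws bounded by $2\pi$, then the law of the $i$th step is at most 4 times the law of $(\gamma_{i-1},\gamma_i)$.

Steering will not by itself produce the flow $Q$, so between journeys we run a compensating chain. Let $\mathcal F$ be the set of probability distributions $F$ on $\mathcal X^2$ that have equal marginals and satisfy $Q/2\le F\le2Q$. This set is compact and convex, and it contains $Q$. For $F\in\mathcal F$ with marginal $\nu$, the matrix $P_F(x,y)=F(x,y)/\nu(x)$ preserves $\nu$.

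Let $m$ be the power of two with $16\theta\le m<32\theta$, and let $0<\eta\le q/4$. Take an $(m,\eta)$-clock from Proposition 2, and attach to its ticks a counter $A_t$ with cap $3m$. Fix $o\in\mathcal X$, with $P(o,o)>0$ if such a state exists.

For $F\in\mathcal F$, extend this chain by a position $X_t\in\mathcal X$ and a destination $Y_t\in\mathcal X$. The destination is drawn afresh from $\nu$ if $A_t=0$, is unchanged if $0<A_t<h$, and is set to $o$ if $A_t\ge h$. The position then moves from $X_{t-1}$ to $X_t$ as follows.

| Counter | Move |
|---|---|
| $0\le A_t<h$ | use $M_{Y_t,\,A_t+1}$ |
| $h\le A_t<2m$ | use $P_F$ |
| $2m\le A_t<2m+h$ | use $M_{o,\,A_t-2m+1}$ |
| $A_t\ge2m+h$ | set $X_t=o$ if $P(o,o)>0$; otherwise use $P$ |

Denote the transition matrix of the extension by $K_F$.

**Lemma 8.** *There is $T\le C\theta$ such that $\delta(K_F^T)\le\eta$ for every $F\in\mathcal F$. If $P(o,o)>0$, then $\delta(K_F^T)=0$.*

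**Proof.** Apply Lemma 2 with $S=4m$. Suppose that there is a tick $s\in[1,3m]$. By (C1), the journey that begins at $s$ is not interrupted. By (S1), the pair $(X,Y)$ at time $s+h-1\le4m$ is $(z,z)$ with $z$ drawn from $\nu$, whatever it was before. The product in Lemma 2 therefore has equal rows. By (C2), such a tick exists with probability at least $1-\eta$.

If there is no such tick, then $A_{3m}=3m$. When $P(o,o)>0$, this forces $(X_{3m},Y_{3m})=(o,o)$, and the product again has equal rows. □

### 4.3. Application of the fixed point theorem

By Lemma 8, $K_F$ has a unique stationary distribution. Since $K_F$ is continuous in $F$, so is this distribution. Let $Q_F$ be the stationary law of $(X_{-1},X_0)$, and let

$$\alpha=\mathbb P(h\le A_0<2m).$$

The number $\alpha$ does not depend on $F$.

**Lemma 9.** *For every $F\in\mathcal F$, we have $Q_F=\alpha F+L_F$ with $0\le L_F\le Q/2$.*

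**Proof.** We first check that $Q_F$ is supported on arcs. Only the instruction $X_t=o$ needs attention. When it is used, $A_{t-1}\ge2m+h-1$. So either the same instruction was used at time $t-1$, or a journey to $o$ was completed then. In both cases $X_{t-1}=o$, and $(o,o)$ is an arc.

Now condition on the clock and its counter, and distinguish three cases.

Suppose that $h\le A_0<2m$. The last journey ended, no later than time $-1$, at a state of law $\nu$. All later moves used $P_F$. Hence $(X_{-1},X_0)$ has conditional law $F$, and $X_0$ has conditional law $\nu$. This case contributes exactly $\alpha F$.

Suppose next that $A_0=i-1$ and $A_{-i}<2m$ for some $1\le i\le h$. Then $1-i$ is a tick. By (C1), this has probability at most $1/m$ and implies $A_{-i}\ge m-1\ge h$. The first case, applied at time $-i$, shows that $X_{-i}$ has conditional law $\nu\le2\pi$. The new destination is independent of $X_{-i}$ and also has law $\nu$. By (S2), these cases together contribute at most

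$$\frac4m\sum_{i=1}^h\mathbb P\big((\gamma_{i-1},\gamma_i)=(x,y)\big)\le\frac{4\theta}{m}Q(x,y)\le\frac14Q(x,y).$$

In the remaining case, $A_t\ge2m$ for some $t\in[-h,0]$. Since $h<m$, this has probability at most $\eta\le q/4$ by (C2). Its contribution is supported on arcs, so it is at most $Q/4$. □

The total mass of $L_F$ is $1-\alpha$, so $1/2\le\alpha\le1$. Its two marginals agree, because those of $Q_F$ and of $F$ do. It follows that

$$F\longmapsto\frac{Q-L_F}{\alpha}$$

is a continuous map of $\mathcal F$ into itself. By Brouwer's theorem it has a fixed point, and at that point $Q_F=Q$.

Restrict this $K_F$ to the support of its stationary distribution, and let $\phi$ be the position coordinate. We obtain an irreducible chain that satisfies (1.1) and the bounds of Lemma 8. By Proposition 2 and (4.1), its size is at most $(2m/\eta)^C(3m+1)n^2$, which is bounded by a fixed power of $1/\eta$. We can now state the main result.

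**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $P$ be an irreducible aperiodic chain on at least two states, with routing time $\theta$ and smallest positive flow $q$.*

*(a) If $P$ has a positive diagonal entry, then it has a lift with at most $q^{-C}$ states that is $T$-exact for some $T\le C\theta$. No lift is $T$-exact with $T<\theta$.*

*(b) If the diagonal of $P$ vanishes, then no lift is exact. However, for every $0<\varepsilon<1$ there is a lift $K$ with at most $(q\varepsilon)^{-C}$ states such that $\delta(K^T)\le\varepsilon$ for some $T\le C\theta$.*

**Proof.** Use the construction above, with $\eta=q/4$ in (a) and $\eta=q\varepsilon/4$ in (b). The lower bound in (a) is Lemma 7(1). In (b), every lift has trace 0, whereas an exact chain has eigenvalues $1,0,\dots,0$. □

In both cases the time bound does not depend on the accuracy required. To compare it with the usual measures of mixing, let $T^*(P)$ be the least $T$ for which $P$ has a $T$-exact lift, and put

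$$\Phi=\min_{\emptyset\ne S\subsetneq\mathcal X}\frac{Q(S\times S^c)}{\pi(S)\pi(S^c)},\qquad\pi_{\min}=\min_x\pi(x).$$

**Corollary 1.** *Let $P$ be irreducible with a positive diagonal entry, and let $K$ range over its lifts. Then*

$$\min_Kt_{\rm sep}(K)\le T^*(P)\le C\min_Kt_{\rm sep}(K).$$

*If $P$ is reversible, then (1.3) holds. If $P$ is reversible and lazy, then*

$$\frac1\Phi\le T^*(P)\le\frac C\Phi\,\ln\frac1{\pi_{\min}}.$$

*All three upper bounds are attained by a lift with at most $q^{-C}$ states.*

**Proof.** A $T$-exact chain has $t_{\rm sep}\le T$ and $t_{\rm mix}\le T$. The first two upper bounds follow from Theorem 1(a) and Lemma 7(1),(2).

For the third we use the theorem of Chen, Lovász and Pak [7]: $P$ has a lift in which, from every state, the stationary distribution is attained at a randomized stopping time of mean $O(\Phi^{-1}\ln(1/\pi_{\min}))$. Lemma 7(3) and Theorem 1(a) then apply. Finally, a route crosses from $S$ to $S^c$ with probability at least $\pi(S)\pi(S^c)$, so $T^*(P)\ge\theta\ge1/\Phi$. □

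For example, the Metropolis chain on the path considered in [9,10] holds at its endpoints, and by [9] it has a lift with mixing time $O(n)$. It therefore has a lift of size polynomial in $n$, with exactly the Metropolis flow, that is stationary after $O(n)$ steps.

We close with a three-state example, which shows that the dependence of the size on $q$ is needed. Let $P(x,x)=p$ and $P(x,y)=(1-p)/2$ for $x\ne y$, where $0<p\le1/3$. Then $q=p/3$. Every entry of $P^2$ is at least $1/4$, so $\theta\le4$ by Lemma 7(1). Theorem 1 gives an exact lift with $T$ bounded independently of $p$.

Now let $K$ be any $T$-exact lift of this chain, of size $N$. Its trace is 1, so some state has $K(u,u)\ge1/N$. Then $\mu(u)=K^T(u,u)\ge N^{-T}$, and (1.1) gives

$$q\ge\mu(u)K(u,u)\ge N^{-T-1}.$$

Thus $N\ge q^{-1/(T+1)}$, and exactness in time $O(\theta)$ requires a positive power of $1/q$ states.

The example also explains the role of Lemma 3. The positions of the lift form a three-valued sequence with a bounded range of dependence, in which neighbors agree with arbitrarily small probability $p$. By [1, Theorem 2], such sequences cannot be obtained by applying a function to a sliding window of bounded length over independent, identically distributed variables.

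## References

[1] N. Alon, O.N. Feldheim, A note on general sliding window processes, Electron. Commun. Probab. 19 (2014); arXiv:1402.1975.

[2] O. Angel, A.E. Holroyd, Perfect shuffling by lazy swaps, Electron. Commun. Probab. 23 (2018); arXiv:1802.05200.

[3] S. Apers, F. Ticozzi, A. Sarlette, Lifting Markov chains to mix faster: limits and opportunities, arXiv:1705.08253, 2017.

[4] S. Boyd, P. Diaconis, L. Xiao, Fastest mixing Markov chain on a graph, SIAM Rev. 46 (2004) 667–689.

[5] I. Brosh, Y. Gerchak, Markov chains with finite convergence time, Stochastic Process. Appl. 7 (1978) 247–253.

[6] C. Castro, S.J. Cox, Achieving arbitrarily large decay in the damped wave equation, SIAM J. Control Optim. 39 (2001) 1748–1755.

[7] F. Chen, L. Lovász, I. Pak, Lifting Markov chains to speed up mixing, in: Proc. 31st ACM Sympos. Theory Comput., 1999, pp. 275–281.

[8] R. Cole, U. Vishkin, Deterministic coin tossing with applications to optimal parallel list ranking, Inform. and Control 70 (1986) 32–53.

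[9] P. Diaconis, S. Holmes, R.M. Neal, Analysis of a nonreversible Markov chain sampler, Ann. Appl. Probab. 10 (2000) 726–752.

[10] K.K. Gade, M.L. Overton, Optimizing the asymptotic convergence rate of the Diaconis–Holmes–Neal sampler, Adv. in Appl. Math. 38 (2007) 382–403.

[11] J.M. Hendrickx, G. Shi, K.H. Johansson, Finite-time consensus using stochastic matrices with positive diagonals, IEEE Trans. Automat. Control 60 (2015); arXiv:1302.6668.

[12] A.E. Holroyd, T.M. Liggett, Finitely dependent coloring, Forum Math. Pi 4 (2016) e9.

[13] A.E. Holroyd, O. Schramm, D.B. Wilson, Finitary coloring, Ann. Probab. 45 (2017) 2867–2898.

[14] K. Jung, D. Shah, J. Shin, Distributed averaging via lifted Markov chains, IEEE Trans. Inform. Theory 56 (2010) 634–647.

[15] S. Olesker-Taylor, L. Zanetti, Geometric bounds on the fastest mixing Markov chain, Probab. Theory Related Fields (2024); arXiv:2111.05816.

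[16] C. Pearcy, D. Topping, Sums of small numbers of idempotents, Michigan Math. J. 14 (1967) 453–465.

[17] E. Seneta, Non-negative Matrices and Markov Chains, second ed., Springer, New York, 1981.
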